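# What the Training Loss of a Learning-Based Contraction Observer Can Detect: A Sharp Law Set by the Output Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contraction observer can be learned by minimizing the average violation of a matrix partial differential inequality (MPDI), plus a boundary penalty. This paper asks how small that loss can become when the design problem has no solution. We treat smooth autonomous systems on a compact convex subset of $\mathbb R^n$, with a full-rank output of dimension $p<n$ and a constant metric ranging over a compact set. We first show that the supremal contraction rate of a metric is given by a two-point inequality on the output level sets. Suppose next that every admissible metric violates this inequality in the interior of the set. Over correction terms that are $M$-Lipschitz in the state estimate, the population loss with exponent $q\ge1$ then has an infimum of exact order $\min\{M^{-m/2},M^{q-p}\}$, with an extra factor $(\ln M)^{1-p}$ when the two powers coincide. The integer $m$ measures the flatness of the violating level sets. In particular, the loss with $q=1$ stays away from zero only if there is a single output and some violating level set lies in no hyperplane. One linear sensor makes the infimum zero for every system. The results are applied to four benchmarks from the literature.

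## 1 Introduction

Contraction theory reduces observer design to finding a correction term and a metric that satisfy an MPDI and a boundary condition [4, 5]. Marani et al. [2] learn the correction term by penalizing the violation of these conditions at uniformly sampled points. In [1], the metric is learned as well, and error bounds are derived from pointwise residuals. A distributed version appears in [3]. The training can be run whether or not a solution exists. It is therefore natural to ask whether the loss can tell the two situations apart.

On the existence side, Tsinias [6] gave sufficient conditions for linear outputs. Praly [7] and Sanfelice and Praly [8] showed that contraction in the directions tangent to the output level sets is necessary. The semiglobal converse results in [8, 9] add a geodesic monotonicity condition, which forces the level sets to be geodesically convex. For a constant metric, this excludes curved level sets. Manchester [10] describes convex families of contracting observers.

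On the learning side, a physics-informed loss can be small at the collocation points and large between them [11, 12]. Its exponent can also be too small to control the solution of a Hamilton–Jacobi–Bellman equation [13]. A related threshold occurs in Laplacian regularization, where point data are ignored unless the exponent exceeds the dimension [14]. Our question involves no sampling error, and the penalty is one-sided: negative eigenvalues cost nothing. This produces a second mechanism, which acts at every exponent and depends on the affine geometry of the sensor.

All results concern constant metrics and smooth autonomous systems with a full-rank output on a compact convex set. The contributions are the following.

- We determine the supremal rate for which the design problem is solvable with a given metric, with no convexity condition on the level sets (Theorem 1).
- When every admissible metric fails in the interior of the set, we find the exact order of the smallest population loss as a function of the Lipschitz constant of the correction term (Theorem 2). This is the main result.
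- We characterize the sensors and exponents for which a zero infimum is a valid test of solvability, up to boundary effects and an arbitrarily small loss of rate (Corollary 2).
- We show that, with one linear sensor, changing the eigenvalue penalty or the sampling density does not help (Proposition 3).

Several tools are classical. The passage between monotone and nonexpansive maps goes back to Minty [17], and Kirszbraun's theorem [16] was used for other observers in [18]. The threshold $q=p$ and the logarithmic cutoff come from Sobolev capacity, and averaging over segments is the usual proof of Morrey's inequality [15]. Testing a vector field against cables in equilibrium is standard in rigidity theory [19]. Our lower bound bends such cables out of the affine hull of a level set, and this yields the exponent $m/2$.

Section 2 states the problem and Section 3 settles solvability. Section 4 proves the law for the loss, and Section 5 draws its consequences. Section 6 treats examples and Section 7 concludes.

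**Notation.** We write $\operatorname{He}\{A\}=\frac12(A+A^T)$ and $[a]_+=\max\{a,0\}$. Norms of vectors and matrices are Euclidean and spectral. For a map $u$ of $x$, its Jacobian is $\partial u$, and $\Lambda_u=[\lambda_{\max}(\operatorname{He}\{\partial u\})]_+$. The letter $C$ denotes a positive constant that may change between occurrences. The relation $A\asymp B$ means $B/C\le A\le CB$ for all large values of the argument.

## 2 Preliminaries and Problem Statement

### 2.1 Background on contraction observers

Consider a system and its observer,

$$\dot x=f(x),\qquad y=h(x),\qquad \dot{\hat x}=f(\hat x)+k(\hat x,y).\tag{1}$$

**Assumption 1.** The maps $f:\mathbb R^n\to\mathbb R^n$ and $h:\mathbb R^n\to\mathbb R^p$ are $\mathcal C^\infty$, and $1\le p<n$. The set $\mathcal X$ is compact and convex with nonempty interior, and $\partial h$ has rank $p$ on $\mathcal X$. The set $\mathcal Y$ is compact and contains $h(\mathcal X)$.

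Assumption 1 is in force throughout, and a rate $c>0$ is fixed. The design problem of [1] asks for $P=P^T\succ0$ and $k\in\mathcal C^1$ such that

$$\begin{cases}D(\hat x,y)\triangleq\operatorname{He}\left\{P\left[\dfrac{\partial f}{\partial\hat x}(\hat x)+\dfrac{\partial k}{\partial\hat x}(\hat x,y)\right]\right\}+cP\preceq0&\text{on }\mathcal X\times\mathcal Y,\\[2mm] k(x,h(x))=0&\text{on }\mathcal X.\end{cases}\tag{2}$$

A solution makes the estimation error decay at rate $c$ while $x$ and $\hat x$ remain in $\mathcal X$ [5]. We use the substitution

$$g_P(x)=P\,(f(x)+cx),\qquad u(x,y)=g_P(x)+Pk(x,y).\tag{3}$$

It gives $D=\operatorname{He}\{\partial u\}$, and the boundary condition becomes $u(x,h(x))=g_P(x)$.

We also use Kirszbraun's theorem [16]: a 1-Lipschitz map from any subset of a Euclidean space into another Euclidean space has a 1-Lipschitz extension to the whole space.

### 2.2 Problem statement

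For $1\le q<\infty$ and weights $\mu_1,\mu_2>0$, define the population loss

$$\mathcal L_q(k,P)=\mu_1\int_{\mathcal X\times\mathcal Y}\sum_{i=1}^n[\lambda_i(D)]_+^q\,d\hat x\,dy+\mu_2\int_{\mathcal X}\|k(x,h(x))\|^2dx.\tag{4}$$

Let $\mathcal P$ be a nonempty compact set of symmetric positive definite matrices. We seek the behavior, as $M\to\infty$, of

$$\ell_q(M)=\inf\Big\{\mathcal L_q(k,P):\ P\in\mathcal P,\ k\in\mathcal C^1,\ \Big\|\frac{\partial k}{\partial\hat x}\Big\|\le M\text{ on }\mathcal X\times\mathcal Y\Big\}.\tag{5}$$

Its limit is the infimum of the loss with no bound on the gain.

**Remark 1.** The MPDI and boundary losses of [1] converge to (4), with $q=1$, as the sample size and the Softplus parameter $\beta$ tend to infinity. Finite $\beta$ is treated in Proposition 3. The other terms in [1] depend on $P$ alone, and the set $\mathcal P$ takes their place here. Tanh networks of unrestricted width are dense in $\mathcal C^1$ on compact sets [20], and (4) is continuous in that norm. Restricting $k$ to such networks therefore changes none of the orders found below.

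## 3 Solvability of the Design Problem

The correction term can be eliminated from (2). Define

$$c^\star(P)=\inf\left\{-\frac{(a-b)^TP\,(f(a)-f(b))}{(a-b)^TP\,(a-b)}:\ a\ne b\in\mathcal X,\ h(a)=h(b)\right\}.$$

**Theorem 1.** *Fix $P\succ0$. If $c>c^\star(P)$, then (2) has no solution $k$. If $c<c^\star(P)$, then it has a $\mathcal C^\infty$ solution.*

*Proof.* Write $g=g_P$. Suppose that $k$ solves (2), and let $a,b\in\mathcal X$ satisfy $h(a)=h(b)=y$. Then

$$(a-b)^T(g(a)-g(b))=\int_0^1(a-b)^TD(b+t(a-b),y)\,(a-b)\,dt\le0.$$

Hence $c\le c^\star(P)$. Now assume $c<c^\star(P)$.

*Step 1: an inequality for all pairs.* For some $\epsilon>0$, we have $(a-b)^T(g(a)-g(b))\le-2\epsilon\|a-b\|^2$ whenever $a,b\in\mathcal X$ and $h(a)=h(b)$. Differentiating along a curve in a level set gives

$$v^T\partial g(x)v\le-2\epsilon\|v\|^2\qquad\text{for }v\in\ker\partial h(x).\tag{6}$$

This holds at interior points, and then on all of $\mathcal X$ because $\ker\partial h(x)$ varies continuously.

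Let $\mathcal X_j$ be the closed $1/j$-neighborhood of $\mathcal X$. We claim that, for some integer $j$,

$$(a-b)^T(g(a)-g(b))\le-\epsilon\|a-b\|^2+j\|h(a)-h(b)\|^2\qquad\forall a,b\in\mathcal X_j.\tag{7}$$

Otherwise there are violating pairs $a_j\ne b_j$, and they satisfy $\|h(a_j)-h(b_j)\|^2\le C\|a_j-b_j\|^2/j$. Along a subsequence, $a_j\to a\in\mathcal X$, $b_j\to b\in\mathcal X$ and $(a_j-b_j)/\|a_j-b_j\|\to v$. If $a\neq b$, then $h(a)=h(b)$ and the choice of $\epsilon$ is contradicted. If $a=b$, then $\partial h(a)v=0$ and $v^T\partial g(a)v\ge-\epsilon$, which contradicts (6).

*Step 2: extension.* Let $G>\epsilon$ be a Lipschitz constant of $g$ on $\mathcal X_j$, and set $\tau=\epsilon/G^2$. By (7),

$$\|a-b+\tau(g(a)-g(b))\|^2\le(1-\tau\epsilon)\|a-b\|^2+2\tau j\|h(a)-h(b)\|^2.$$

So $(x,h(x))\mapsto x+\tau g(x)$ is 1-Lipschitz for the Euclidean norm $((1-\tau\epsilon)\|x\|^2+2\tau j\|y\|^2)^{1/2}$. Let $T$ be a Kirszbraun extension, and put $U(x,y)=(T(x,y)-x)/\tau$. Then $U$ is Lipschitz and $U(x,h(x))=g(x)$ on $\mathcal X_j$. Since $\sqrt{1-\tau\epsilon}\le1-\tau\epsilon/2$,

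$$(a-b)^T(U(a,y)-U(b,y))\le-\tfrac\epsilon2\|a-b\|^2\qquad\forall a,b,y.\tag{8}$$

*Step 3: smoothing.* Put $V(x,r)=U(x,h(x)+r)$. Mollify $V$ at scale $\delta<1/j$ in $x$ and at scale $\delta^2$ in $r$, and call the result $V_\delta$. Define

$$u(x,y)=V_\delta(x,y-h(x))+\big(g(x)-V_\delta(x,0)\big).$$

This map is smooth and satisfies $u(x,h(x))=g(x)$.

The first term is an average of the maps $U(x+z,\,y+w+h(x+z)-h(x))$ over $\|z\|\le\delta$ and $\|w\|\le\delta^2$. The map $x\mapsto h(x+z)-h(x)$ is $C\delta$-Lipschitz on $\mathcal X$. By (8), the symmetric part of the Jacobian of the first term is at most $(-\epsilon/2+C\delta)I$ on $\mathcal X$.

For the second term, $\|V(x,w)-g(x)\|\le C\delta^2$ on $\mathcal X_j$ when $\|w\|\le\delta^2$. Mollifying this difference at scale $\delta$ gives a Jacobian of norm at most $C\delta$. The Jacobian of $g$ differs from that of its mollification by at most $C\delta$ as well. Thus $\operatorname{He}\{\partial u\}\preceq0$ for small $\delta$, and (3) gives the solution. ∎

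The loss is an integral and cannot see the boundary of $\mathcal X$. We therefore work with the level sets $S_y=\{x\in\operatorname{int}\mathcal X:h(x)=y\}$. Each nonempty $S_y$ is a manifold of dimension $n-p$.

**Definition 1.** The level set $S_y$ is *defective* for $P$ if it contains points $a,b$ with

$$(a-b)^T(g_P(a)-g_P(b))>0.$$

The *flatness* $m_y\in\{0,\dots,p\}$ of a nonempty $S_y$ is the codimension of its affine hull in $\mathbb R^n$. The metric $P$ is *obstructed* if some level set is defective for it. In that case, $m(P)$ is the smallest flatness of a defective level set.

If $P$ is obstructed, then (2) has no solution. If it is not, Theorem 1 gives a solution for every rate below $c$ on every compact convex subset of $\operatorname{int}\mathcal X$ with nonempty interior.

## 4 Sharp Decay of the Training Loss

For $m\in\{0,\dots,p\}$, define

$$R_m(M)=\begin{cases}M^{-m/2}&\text{if }q>p-m/2,\\ M^{-m/2}(\ln M)^{1-p}&\text{if }q=p-m/2,\\ M^{q-p}&\text{if }q<p-m/2.\end{cases}\tag{9}$$

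For large $M$ and $m\le m'$, we have $M^{-p}\le R_{m'}(M)\le R_m(M)\le1$. Also, $R_m(CM)\asymp R_m(M)$.

The loss contains no derivative in $y$, so it splits over the level sets. Let $\sigma_y$ be the coarea measure on $S_y$ (Appendix A). For a map $u$ of $x$ alone, put

$$E_y(u)=\int_{\mathcal X}\Lambda_u^q\,dx+\int_{S_y}\|u-g_P\|^2d\sigma_y.$$

By (3) and (A1), $\mathcal L_q(k,P)$ is bounded above and below by constant multiples of $\int_{\mathcal Y}E_y(u(\cdot,y))\,dy$. We now estimate $E_y$ from both sides, with $P$ fixed and $g=g_P$.

### 4.1 Upper bound on one level set

**Proposition 1.** *There are constants $C$ and $N_0$, independent of $y$, with the following property. For each $N\ge N_0$, there is a smooth $u$ with $\|\partial u\|\le CN$ and*

1. *$E_y(u)\le CN^{-p}$, if $S_y$ is not defective;*
2. *$E_y(u)\le CR_m(N)$, if $S_y$ is nonempty and lies in an affine subspace $H$ of codimension $m$.*

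*Proof.* Modify $g$ away from $\mathcal X$ so that it has compact support. It suffices to find a $CN$-Lipschitz map $u$ on $\mathbb R^n$ that equals $g$ on $S_y$ and for which $\int_{\mathbb R^n}\Lambda_u^q$ has the stated bound. Indeed, the mollifications of $u$ converge uniformly, and by convexity they increase neither this integral nor the Lipschitz constant.

*Part 1.* If $S_y$ is empty, take $u=0$. Otherwise let $G$ be a Lipschitz constant of $g$, and set $\tau=1/(N(G+1)^2)$. Since $S_y$ is not defective, the map $x\mapsto x+\tau(g(x)-x/N)$ has squared Lipschitz constant at most $1-2\tau/N+\tau^2(G+1)^2\le1$ on $S_y$. Let $T$ be a Kirszbraun extension, and put

$$u(x)=\frac{T(x)-x}{\tau}+\frac xN\,[1-N\operatorname{dist}(x,S_y)]_+.$$

Then $u=g$ on $S_y$. The first term is $CN$-Lipschitz, and the symmetric part of its Jacobian is negative semidefinite almost everywhere. The second term has a bounded Jacobian and, by (A3) with $m=0$, a support of volume at most $CN^{-p}$. This proves Part 1.

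*Part 2.* Write $x=\xi+\zeta$, where $\xi$ is the orthogonal projection of $x$ onto $H$, and let $d=\operatorname{dist}(\xi,S_y)$. We take

$$u=\phi\,g-N\zeta,$$

where $\phi$ is $CN$-Lipschitz, takes values in $[0,1]$, and equals $1$ on $S_y$. For a unit vector $v$ with component $v_\perp$ normal to $H$,

$$v^T\partial u\,v\le C\big(\phi+\|\nabla_\xi\phi\|+\|\nabla_\zeta\phi\|\,\|v_\perp\|\big)-N\|v_\perp\|^2.$$

Maximizing over $\|v_\perp\|$ gives

$$\Lambda_u\le C\Big(\phi+\|\nabla_\xi\phi\|+\frac{\|\nabla_\zeta\phi\|^2}{N}\Big).\tag{10}$$

Thus derivatives across $H$ are much cheaper than derivatives along it. We choose $\phi$ according to the three cases in (9), and use (A3) for the volumes.

If $q>p-m/2$, take $\phi=[1-d-N\|\zeta\|^2]_+$. The right side of (10) is bounded, and its support has volume at most $CN^{-m/2}$.

If $q<p-m/2$, take $\phi=[1-Nd-N\|\zeta\|]_+$. The right side of (10) is at most $CN$, and its support has volume at most $CN^{-p}$.

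If $q=p-m/2$, put $L=\ln N$ and $\varrho=d+NL\|\zeta\|^2$. Take $\phi=1$ for $\varrho\le N^{-1}$, $\phi=0$ for $\varrho\ge N^{-1/2}$, and $\phi=-1-2L^{-1}\ln\varrho$ in between. In the intermediate region,

$$\|\nabla_\xi\phi\|\le\frac2{L\varrho},\qquad\frac{\|\nabla_\zeta\phi\|^2}N\le\frac{16N\|\zeta\|^2}{\varrho^2}\le\frac{16}{L\varrho}.$$

In particular, $\phi$ is $CN$-Lipschitz. For $t\le1$, the set $\{\varrho\le t\}$ has volume at most $Ct^q(NL)^{-m/2}$. Summing over the $O(L)$ dyadic ranges of $\varrho$ yields

$$\int\Lambda_u^q\le C(NL)^{-m/2}\big(N^{-q/2}+L^{1-q}\big)\le CN^{-m/2}L^{1-p}.\qquad∎$$

### 4.2 Lower bound on one level set

**Proposition 2.** *Let $S_y$ be defective, with flatness $m$. There are $\eta_y>0$ and $N_y$ such that, for all $N\ge N_y$ and all $u\in\mathcal C^1$ with $\|\partial u\|\le N$ on $\mathcal X$,*

$$\frac1{R_m(N)}\int_{\mathcal X}\Lambda_u^q\,dx+\int_{S_y}\|u-g\|^2d\sigma_y\ge\eta_y.$$

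*Proof.* Let $H$ be the affine hull of $S_y$, and let $r=n-m$ be its dimension. Constants may depend on $y$, but not on $u$, on $N$, or on the parameter $\delta$ introduced below.

*Step 1: a star of cables.* Let $s_0^*,s_1^*\in S_y$ be a pair as in Definition 1. Complete it to affinely independent points $s_0^*,\dots,s_r^*\in S_y$. For $s=(s_0,\dots,s_r)$ near $s^*$ and $z\in H$, let $\alpha_i=\alpha_i(s,z)$ be the barycentric coordinates of $z$. Thus

$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_i(z-s_i)=0.\tag{11}$$

Set $W(s,z)=\sum_i\alpha_i(s_i-z)^Tg(s_i)$. At $s=s^*$ and $z=(s_0^*+s_1^*)/2$, this equals $\frac14(s_0^*-s_1^*)^T(g(s_0^*)-g(s_1^*))>0$.

Move $z$ slightly into the relative interior of the simplex. If $m=0$, also avoid the proper affine subspaces $s_i^*+\ker\partial h(s_i^*)$. By continuity, there are compact neighborhoods $U_i$ of $s_i^*$ in $S_y$, a closed ball $B$ of $H$ inside $\operatorname{int}\mathcal X$, and $W_0>0$ such that

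$$\alpha_i>0,\qquad W(s,z)\ge W_0\qquad\text{for }s_i\in U_i,\ z\in B.\tag{12}$$

If $m=0$, we can also ensure that $\|\partial h(s_i)(z-s_i)\|\ge1/C$ there.

Draw $s_i$ from the normalized restriction of $\sigma_y$ to $U_i$, and draw $z$ uniformly from $B$. Draw $\omega$ uniformly from the shell $\{\frac12\le\|\omega\|\le1\}$ in the normal space of $H$, with $\omega=0$ if $m=0$. All draws are independent.

*Step 2: bending the cables.* For small $\delta>0$, define

$$\gamma_i(t)=s_i+t(z-s_i)+\theta(t)\,\omega,\qquad\theta(t)=\theta_0t^\kappa,\qquad\delta\le t\le1.$$

Put $\varsigma=p-m+m\kappa$, and choose the parameters as follows, with $\kappa$ independent of $\delta$.

| Case | $\kappa$ | $\theta_0$ |
|---|---|---|
| $q>p-m/2$ | in $(\frac12,1)$, with $\varsigma<q$ | $\delta^{1/2}$ |
| $q=p-m/2$ | $\frac12$, so that $\varsigma=q$ | $(\delta/\ln(1/\delta))^{1/2}$ |
| $q<p-m/2$ | in $(0,\frac12)$, with $\varsigma>q$ | $\delta^{1-\kappa}$ |

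We have $\theta\theta'=\kappa\theta_0^2t^{2\kappa-1}$ and $\theta|\theta''|=\kappa(1-\kappa)\theta_0^2t^{2\kappa-2}$. In each case, on $[\delta,1]$,

$$\theta(\delta)\le\delta,\qquad0\le\theta'\le1,\qquad\theta\theta'\le\delta,\qquad\int_\delta^1\theta|\theta''|\,dt\le C\delta.\tag{13}$$

Moreover, $\theta_0\to0$ as $\delta\to0$. Hence all the curves lie in $\mathcal X$ when $\delta$ is small.

Let $\Psi_i(t)=\gamma_i'(t)^Tu(\gamma_i(t))$. Since $\gamma_i'$ is bounded,

$$\Psi_i'\le C\Lambda_u(\gamma_i)+\theta''\,\omega^Tu(\gamma_i).\tag{14}$$

All the curves end at $z+\theta(1)\omega$. By (11),

$$\sum_i\alpha_i\Psi_i(1)=\theta'(1)\,\omega^Tu(z+\theta(1)\omega).$$

At the other end, $\|\gamma_i(\delta)-s_i\|\le C\delta$, so

$$-\Psi_i(\delta)\ge(s_i-z)^Tu(s_i)-CN\delta-\theta'(\delta)\,\omega^Tu(\gamma_i(\delta)).$$

The size of $u$ is not controlled. However, $\omega$ has mean zero, so for fixed $s$ and $z$,

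$$\big|\mathbb E_\omega\,\omega^Tu(\gamma_i(t))\big|=\big|\mathbb E_\omega\,\omega^T\big[u(\gamma_i(t))-u(s_i+t(z-s_i))\big]\big|\le N\theta(t).$$

Multiply (14) by $\alpha_i$, sum over $i$, integrate over $[\delta,1]$, and take expectations. By (13), the terms containing $\omega^Tu$ contribute at most $CN\delta$. Replacing $u(s_i)$ by $g(s_i)$ and using (12), we obtain

$$W_0\le C\|u-g\|_{L^2(\sigma_y)}+CN\delta+C\sum_i\int_\delta^1\mathbb E\,\Lambda_u(\gamma_i(t))\,dt.\tag{15}$$

*Step 3: the density of the cables.* Given $s_i$, the point $s_i+t(z-s_i)$ has density at most $Ct^{-r}$ on $H$, and lies within distance $Ct$ of $s_i$. By (A2), its unconditional density is at most $Ct^{-r}t^{n-p}=Ct^{m-p}$. Hence $\gamma_i(t)$ has density at most $Ct^{m-p}\theta(t)^{-m}$ on $\mathbb R^n$.

We also need to know that different scales of $t$ overlap little. If $m\ge1$, then $\gamma_i(t)$ lies in

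$$T_t=\{x\in\mathcal X:\theta(t)/2\le\operatorname{dist}(x,H)\le\theta(t)\}.$$

If $m=0$, Step 1 and Taylor's formula give $t_0>0$ such that, for $t\le t_0$, the point $\gamma_i(t)$ lies in

$$T_t=\{x\in\mathcal X:t/C\le\|h(x)-y\|\le Ct\}.$$

In this case we put $T_t=\mathcal X$ for $t>t_0$. In both cases, $\int_\delta^1\mathbf 1_{T_t}(x)\,dt/t\le C$ for every $x$.

Let $w(t)=\theta_0^{-m/q}t^{1-\varsigma/q}$, and let $q'$ be the conjugate exponent of $q$. Jensen's inequality, Hölder's inequality for the measure $dt/t$, and the overlap bound give

$$\int_\delta^1\mathbb E\,\Lambda_u(\gamma_i(t))\,dt\le C\int_\delta^1w(t)\,\|\Lambda_u\|_{L^q(T_t)}\frac{dt}t\le C\,I\,\|\Lambda_u\|_{L^q(\mathcal X)},$$

where $I=\|w\|_{L^{q'}((\delta,1),\,dt/t)}$. In the three cases of the table, $I^q$ is at most a constant times, respectively,

$$\delta^{-m/2},\qquad\delta^{-m/2}\big(\ln\tfrac1\delta\big)^{m/2+q-1},\qquad\delta^{-m(1-\kappa)+q-\varsigma}=\delta^{q-p}.$$

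In the second case, $m/2+q=p$. So $I^q\le C/R_m(1/\delta)$ in all cases.

Finally, take $\delta=\epsilon/N$, with $\epsilon>0$ fixed so that the middle term of (15) is at most $W_0/2$. Then, for large $N$,

$$W_0/2\le C\|u-g\|_{L^2(\sigma_y)}+C\,R_m(N)^{-1/q}\|\Lambda_u\|_{L^q(\mathcal X)}.$$

At least one of the two terms is at least $W_0/4$, which proves the claim. ∎

### 4.3 The law

**Theorem 2.** *Let Assumption 1 hold, and let $1\le q<\infty$.*

1. *If some $P\in\mathcal P$ is not obstructed, then $\ell_q(M)=O(M^{-p})$.*
2. *If every $P\in\mathcal P$ is obstructed, and $m=\max_{P\in\mathcal P}m(P)$, then*

$$\ell_q(M)\asymp R_m(M).$$

*Proof. Upper bounds.* In case 1, choose an unobstructed $P$ and put $R=N^{-p}$. In case 2, choose $P$ with $m(P)=m$ and put $R=R_m(N)$; every defective level set then lies in an affine subspace of codimension $m$. Let $\mathcal U$ be the convex set of smooth maps with $\|\partial u\|\le CN$ on $\mathcal X$. In both cases, Proposition 1 gives $\inf_{\mathcal U}E_y\le CR$ for every $y$.

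Choose a sequence $(u_j)$ that is dense in $\mathcal U$ for the $\mathcal C^1(\mathcal X)$ norm. Each $E_y$ is continuous in that norm, and each $y\mapsto E_y(u_j)$ is bounded and measurable. By dominated convergence, there is $J$ such that

$$\int_{\mathcal Y}\min_{j\le J}E_y(u_j)\,dy\le CR.$$

Partition $\mathbb R^p$ into measurable sets $A_1,\dots,A_J$ so that the minimum is attained at $j$ on $A_j\cap\mathcal Y$. Let $\chi_j$ be the mollifications of their indicator functions at a common scale, and put $u(x,y)=\sum_j\chi_j(y)u_j(x)$. This map is smooth, and $u(\cdot,y)\in\mathcal U$. Since $E_y$ is convex,

$$\int_{\mathcal Y}E_y(u(\cdot,y))\,dy\le\sum_j\int_{\mathcal Y}\chi_j(y)E_y(u_j)\,dy.$$

The right side tends to the integral of the minimum as the scale tends to zero. Through (3), we obtain a correction term with $\|\partial k/\partial\hat x\|\le CN$ and loss at most $CR$. Taking $N=M/C$ proves both upper bounds.

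*Lower bound.* Suppose that it fails. Then there are $M_j\to\infty$ and pairs $(k_j,P_j)$, admissible in (5) for $M_j$, with $\mathcal L_q(k_j,P_j)/R_m(M_j)\to0$. We may assume that $P_j\to P\in\mathcal P$. Put $u_j=g_{P_j}+P_jk_j$, so that $\|\partial u_j\|\le N_j\triangleq CM_j$. Define

$$F_j(y)=\frac1{R_{m(P)}(N_j)}\int_{\mathcal X}\Lambda_{u_j(\cdot,y)}^q\,dx+\int_{S_y}\|u_j(\cdot,y)-g_P\|^2d\sigma_y.$$

The first term tends to zero in $L^1(\mathcal Y)$, because $m(P)\le m$. So does the second, by (A1), because the boundary loss tends to zero and $g_{P_j}\to g_P$ uniformly on $\mathcal X$.

Choose a level set $S_{y_0}$ that is defective for $P$ and has flatness $m(P)$. By (A4), all nearby level sets are defective and have flatness at most $m(P)$, hence exactly $m(P)$. Proposition 2 gives $\liminf_jF_j(y)>0$ on a neighborhood of $y_0$. This contradicts Fatou's lemma. ∎

## 5 Consequences for Training

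### 5.1 When the loss detects infeasibility

The function $R_m$ stays away from zero exactly when $m=0$ and

$$q>p\qquad\text{or}\qquad q=p=1.\tag{16}$$

Theorem 2 therefore gives the following.

**Corollary 1.** *The infimum of $\mathcal L_q$ over $k\in\mathcal C^1$ and $P\in\mathcal P$ is positive if and only if (16) holds and every $P\in\mathcal P$ has a defective level set that lies in no hyperplane.*

Call the loss *faithful* if, for every smooth $f$, its infimum is zero only when some $P\in\mathcal P$ is unobstructed.

**Corollary 2.** *The loss is faithful if and only if (16) holds and the values $y$ with $m_y=0$ are dense in $h(\operatorname{int}\mathcal X)$.*

*Proof.* Assume both conditions. By (A4), the defective values of an obstructed metric form an open set, so one of them has $m_y=0$. Corollary 1 then gives faithfulness.

If (16) fails, take $f=0$. Every metric is obstructed, yet the infimum is zero. If density fails, choose a nonzero smooth $\chi\ge0$ supported in an open subset of $h(\operatorname{int}\mathcal X)$ on which $m_y\ge1$. Take $f(x)=-cx+\chi(h(x))x$, so that $g_P=\chi(y)Px$ on $S_y$. Every metric is obstructed with $m(P)\ge1$, and the infimum is again zero. ∎

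Flat level sets are the favorable case for the constant-metric gradient observers of [8, 9]. They are also a case in which the loss fails at every exponent.

### 5.2 One linear sensor

The next result covers Softplus with any fixed $\beta$, any sampling density, and an exactly enforced boundary condition.

**Proposition 3.** *Suppose that $h_1(x)=\nu^Tx$. Let $\Phi\ge0$ be a nondecreasing real function with $\Phi(-\infty)=0$. Let $\pi$ be a probability measure on $\mathcal X\times\mathcal Y$ that gives no mass to $\{y_1=\nu^T\hat x\}$. Then, for every $f$, $P$ and $c$, the infimum of $\int\sum_i\Phi(\lambda_i(D))\,d\pi$ over smooth $k$ with $k(x,h(x))=0$ is zero.*

*Proof.* Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. Put $r=\nu^T\hat x-y_1$ and, for $A,N>0$,

$$u=\psi(\sqrt N\,r)\,(g_P(\hat x)+A\hat x)-A\hat x-Nr\nu.$$

Then $u=g_P$ when $r=0$. Where $|r|>N^{-1/2}$, we have $D\preceq-AI$. Everywhere, completing the square as in (10) gives $D\preceq C_AI$, with $C_A$ independent of $N$. The integral is therefore at most

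$$n\Phi(-A)+n\Phi(C_A)\,\pi\{|r|\le N^{-1/2}\}.$$

Let $N\to\infty$, and then $A\to\infty$. ∎

**Remark 2.** With a linear sensor, minimizing the robust population loss of [1] over $k$ thus leaves only its three metric terms. These are $\sum_i(l_{ii}^2+\epsilon)^{-1}$, where $P=LL^T$, an increasing function of $\lambda_{\max}(P)$, and $\operatorname{cond}(P)-1$. Since $l_{ii}^2\le\lambda_{\max}(P)$, replacing a nonscalar $P$ by $\lambda_{\max}(P)I$ strictly lowers their weighted sum. For unrestricted networks, that loss prefers a scalar metric whatever the dynamics are.

### 5.3 Two remedies

First, the metric can be found before the correction term. The functional

$$\mathcal J(P)=\int_{\mathcal Y}\int_{S_y}\int_{S_y}\big[(a-b)^T(g_P(a)-g_P(b))\big]_+\,d\sigma_y(a)\,d\sigma_y(b)\,dy$$

is convex in $P$. By (A2) and (A4), it vanishes exactly when $P$ is unobstructed. This holds for every sensor that satisfies Assumption 1.

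Second, for a linear $h$, one can restrict $k$ to the form $K(\hat x)(h(\hat x)-y)$ used in [3]. Theorem 2 does not apply to that smaller class, and within it the loss of a fixed obstructed $P$ is bounded below. Indeed, a defective level set is then convex. So there is a unit vector $v\in\ker\partial h$ with $v^T\partial g_P(x)v\ge\epsilon>0$ for all $x$ in some ball inside $\operatorname{int}\mathcal X$. This quantity equals $v^TD(x,h(x))v$. Since $D$ is affine in $y$, it also equals the mean of $v^TD(x,y)v$ over a fixed small ball centered at $h(x)$, whatever $K$ is.

## 6 Examples

### 6.1 The effect of the sensor

Take $f=0$, so that no observer can separate two states with the same output. Every nonempty level set is defective for every metric. Table 1 lists the orders given by Theorem 2, for any $\mathcal X$ on which the sensor is smooth and has full rank.

**Table 1.** Order of the smallest loss for $f=0$.

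| Sensor | $n$ | $p$ | $m$ | $\ell_1(M)$ | $\ell_2(M)$ |
|---|---|---|---|---|---|
| Range to one beacon | 2 | 1 | 0 | $1$ | $1$ |
| One bearing, or one coordinate | 2 | 1 | 1 | $M^{-1/2}$ | $M^{-1/2}$ |
| Ranges to two beacons | 3 | 2 | 1 | $M^{-1}$ | $M^{-1/2}$ |
| Two coordinates | 3 | 2 | 2 | $(M\ln M)^{-1}$ | $M^{-1}$ |
| $(x_2-x_1^2,\ x_3-x_1^3)$ | 3 | 2 | 0 | $M^{-1}$ | $(\ln M)^{-1}$ |

In the third row, neither sensor is linear. The level sets are nevertheless arcs of circles, and so they lie in planes.

### 6.2 The benchmarks of Marani et al.

The four systems in [1] each measure one coordinate, and are trained with rates $2\le c\le5$. For them, an unobstructed metric must satisfy the classical condition [7, 8]

$$v^TP\,\partial f(x)\,v\le-c\,v^TPv\qquad\forall x\in\mathcal X,\ v\in\ker\partial h.\tag{17}$$

We test it on the training sets of [1]. Here $e_i$ denotes the $i$-th basis vector.

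- **Reverse Duffing.** Here $f=(x_2^3,\,-x_1)$ and $y=x_1$. With $v=e_2$ and $x_2=0$, (17) reads $0\le-cP_{22}$. Every metric is obstructed.
- **Lotka–Volterra.** Here $f=(\frac23x_1-\frac43x_1x_2,\ x_1x_2-x_2)$ and $y=x_1$. With $v=e_2$ and $x_1=0$, (17) requires $c\le1$. Every metric is obstructed at the rates used.
- **Rössler, as printed in [1].** Here $y=x_2$ and $\partial f\,e_3=(x_1-5.7)e_3$. With $v=e_3$ and $x_1=11$, (17) fails for every metric.
- **Van der Pol.** Here $f=(x_2,\ -x_1+x_2(1-x_1^2))$ and $y=x_1$. With $v=e_2$ and $x_1=0$, (17) requires $P_{12}\le-(c+1)P_{22}$. Then $\operatorname{cond}(P)\ge P_{11}/P_{22}>(P_{12}/P_{22})^2\ge9$. The optimized metrics reported for this system have condition numbers below $1.7$, so they are obstructed.

Thus none of the twenty optimized metrics in Table 2 of [1] admits an exact solution of (2) on its training set. For each of them, Theorem 2 nevertheless gives $\ell_1(M)\asymp M^{-1/2}$. This does not contradict the simulated trajectories or the residual-based bounds in [1], since an observer can converge without satisfying (2). It shows that a small training loss is no evidence of (2) for these systems.

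## 7 Conclusion

For constant metrics and full-rank outputs on a compact convex set, the supremal contraction rate is determined by pairs of states with the same output. When every admissible metric is obstructed, the smallest population loss follows the law (9) in the Lipschitz constant of the correction term. The loss is faithful exactly when its exponent satisfies (16) and, for a dense set of outputs, the level set lies in no hyperplane. These results concern the infimum of the loss, and do not describe what an optimizer finds with a network of fixed size. That question remains open, as do the cases of state-dependent metrics and of outputs whose rank drops.

## Appendix A: Technical Facts on Level Sets

Let $\sigma_y$ be the $(n-p)$-dimensional surface measure on $S_y$, divided by $\sqrt{\det(\partial h\,\partial h^T)}$. Under Assumption 1, the following hold with constants independent of $y$.

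**(A1)** For every nonnegative continuous $\psi$,

$$\int_{\mathcal X}\psi(x,h(x))\,dx=\int_{\mathcal Y}\int_{S_y}\psi(x,y)\,d\sigma_y(x)\,dy.$$

**(A2)** The measure $\sigma_y$ is positive on nonempty relatively open subsets of $S_y$. It gives mass at most $Ct^{n-p}$ to every ball of radius $t$.

**(A3)** Let a nonempty $S_y$ lie in an affine subspace $H$ of codimension $m$. Write $x=\xi+\zeta$, with $\xi$ the orthogonal projection of $x$ onto $H$. For $0<t\le1$ and $\theta>0$, the set $\{\operatorname{dist}(\xi,S_y)\le t,\ \|\zeta\|\le\theta\}$ has volume at most $Ct^{p-m}\theta^m$.

**(A4)** For $y$ near a value $y_0$ with $S_{y_0}$ nonempty, $S_y$ is nonempty and $m_y\le m_{y_0}$. If $S_{y_0}$ is defective for $P$, then so is $S_y$.

*Proof.* Statement (A1) is the coarea formula [15], since the boundary of $\mathcal X$ has measure zero.

By the submersion theorem and compactness, $\mathcal X$ is covered by finitely many smooth bi-Lipschitz charts onto boxes, in each of which $h$ is the projection onto the last $p$ coordinates. In such a chart, a level set of $h$ is a slice of a box. This gives (A2). It also shows that $S_y$ is covered by $Ct^{p-n}$ balls of radius $t\le1$. The $t$-neighborhood of $S_y$ in $H$ therefore has $(n-m)$-dimensional volume at most $Ct^{p-m}$, which gives (A3).

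Finally, fixing the first $n-p$ coordinates of a chart shows that each point of $S_{y_0}$ lies on a continuous local section $y\mapsto s(y)\in S_y$. Affine independence and the strict inequality of Definition 1 persist along such sections. This gives (A4). ∎
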